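# Learning Ordinal Preferences from Arbitrary Comparisons: the Case of Acyclic CP-nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acyclic CP-nets are known to be attribute-efficiently learnable with membership queries when every example compares two outcomes that differ in one attribute. For arbitrary examples, the same was known for trees. We extend the result to all acyclic binary CP-nets, complete or not. A net with $n$ attributes and table size $s$ is identified in polynomial time from at most $s$ arbitrary counterexamples and $s^{2+o(1)}\log n$ swap queries, and the exponent 2 is optimal. An incomplete net may have a number $r$ of rules that is exponentially smaller than $s$. With unrestricted membership queries, we learn it in time polynomial in $n$, $r$ and the length $\ell$ of its longest improving sequence. If unique signatures exist, time $\mathrm{poly}(n,r)\,\ell^{1/15}$ does not suffice, although $\mathrm{poly}(n,r)$ queries always do.

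## 1 Introduction

A customer tells a travel agent that she would rather spend a week in a Lisbon hotel in May than a fortnight in an Oslo flat in October. The agent's model of her tastes did not predict this, so it needs repair. Had the two trips differed only in the month, the agent would know where to look. Here four attributes change at once. The missing preference may concern any of them, or even a fifth attribute that changes and changes back along the chain of improvements leading from one trip to the other. How many further questions does the agent need?

We study this problem for conditional preference networks, or *CP-nets* [6]. Chevaleyre, Koriche, Lang, Mengin and Zanuttini [8] state two central results on learning them actively, which are developed by Koriche and Zanuttini [15]. If all examples are *swaps*, meaning that the two outcomes differ in one attribute, then an acyclic binary net of size $s$ on $n$ attributes is learnable with $s$ mistakes and $s\log_2 n$ swap membership queries [8, Proposition 15]. If examples are arbitrary, a similar bound holds for trees [8, Proposition 16]. The first result restricts the examples, and the second restricts the graph.

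Other work has different restrictions. Dimopoulos, Michael and Athienitou [11] learn nets of bounded indegree passively, from examples satisfying a transparency condition. Alanazi, Mouhoub and Zilles [1] use universal sets to learn nets with a known indegree bound $k$ from swap queries alone. Their number of queries is at least linear in $n$ and exponential in $k$, however few rules the target has.

We remove the restrictions on the graph and on the examples together. For incomplete nets, size has two natural meanings: the number $s$ of rows that the tables have room for, and the number $r$ of rules actually present. Learning from swaps takes polynomial time under either meaning [15]. With arbitrary examples, we prove the following.

1. Every acyclic net is learnable in time $\mathrm{poly}(n,s)$ with at most $s$ counterexamples and $s^{2+o(1)}\log n$ swap queries. For fixed indegree, $O(s\log n)$ queries suffice. In general $\Omega(s^2)$ are necessary (Propositions 1 and 2).
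2. With unrestricted membership queries, every acyclic net is learnable with $O(r)$ counterexamples in time $\mathrm{poly}(n,r,\ell)$, where $\ell$ is the length of its longest improving sequence (Proposition 3). This is polynomial in $n$ and $r$ for singly connected nets and nets of bounded depth, of any indegree.
3. A number of queries polynomial in $n$ and $r$ always suffices (Proposition 4). However, if unique signatures exist, the running time cannot be reduced to $\mathrm{poly}(n,r)\,\ell^{1/15}$ (Proposition 5).

The first algorithm combines known tools, namely the exploration of ancestors used for trees in [8,15] and the universal sets used in [1,10]. Most of the technical work goes into the last result.

Sections 2 and 3 fix the notation and the learning models. Sections 4 and 5 treat swap queries and unrestricted queries. Section 6 proves the hardness result, and Section 7 lists some remaining questions.

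## 2 Conditional Preference Networks

We consider $n\ge2$ binary attributes, also called variables. An *outcome* is an element of $\{0,1\}^n$. We write $\mathrm{Diff}(x,y)$ for the set of variables on which $x$ and $y$ differ. The pair $(x,y)$ is a *swap* if this set is a singleton.

**Definition 1.** A (possibly incomplete) *CP-net* $N$ gives each variable $X$ a set $\mathrm{Pa}(X)$ of other variables, its *parents*, and a *table*. For each assignment $u$ to $\mathrm{Pa}(X)$, the table has at most one *rule*, naming the preferred value of $X$ given $u$. The net is *acyclic* if the parent graph is.

A *flip* changes one variable of an outcome to the value preferred under an applicable rule. The variable *rises* if its new value is 1 and *falls* otherwise. We write $x\succ_N y$ if a nonempty sequence of flips, called an *improving sequence*, leads from $y$ to $x$.

Targets are acyclic. We take them in minimal form, so that every parent matters and variables with empty tables have no parents. We use five parameters:

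- $t$, the number of nonempty tables;
- $k$, the largest indegree;
- $s=\sum 2^{|\mathrm{Pa}(X)|}$, summed over the nonempty tables;
- $r$, the number of rules;
- $\ell$, the largest length of an improving sequence.

Thus $r\le s$, with equality for complete nets. For a set $S$ of variables, let $N[S]$ keep only the tables of the members of $S$ and of their ancestors.

**Lemma 1.** *Let $N$ be acyclic, and fix a topological order.*

*(a) In an improving sequence, the topologically first variable that flips does so exactly once. Hence $\succ_N$ is irreflexive, and a swap satisfies $x\succ_N y$ only if a single flip leads from $y$ to $x$.*

*(b) If $\mathrm{Diff}(x,y)\subseteq S$, then $x\succ_N y$ if and only if $x\succ_{N[S]}y$.*

*Proof.* (a) The parents of this variable never change, so it can move in only one direction. In a swap it must therefore be the swapped variable, and the rule it uses already applies in $y$.

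(b) Given an improving sequence of $N$, delete the flips of all variables that are neither in $S$ nor ancestors of its members. The remaining flips are still allowed and lead from $y$ to $x$. The converse is immediate. ∎

## 3 Learning CP-nets: which examples, which queries?

We use Angluin's model of exact learning [2]. A *membership query* asks whether $x\succ_N y$. It is a *swap query* if $(x,y)$ is a swap. An *equivalence query* submits a CP-net $H$. If ${\succ_H}={\succ_N}$, the learner has succeeded. Otherwise it receives a *counterexample*: a pair on which the two relations disagree, labeled positive if $x\succ_N y$ and negative otherwise. Counterexamples correspond to the mistakes of the online model in [8]. Throughout, they are **arbitrary pairs, chosen by an adversary**.

In *PAC learning with membership queries*, equivalence queries are replaced by labeled pairs drawn from an unknown distribution. The learner is given a bound on the size of the target. With probability at least $1-\delta$, it must output a hypothesis of error at most $\epsilon$. We use the Occam bound [5]: if the output is consistent with the sample and lies in a set $\mathcal H$ fixed in advance, then $(\ln|\mathcal H|+\ln\frac1\delta)/\epsilon$ examples suffice.

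Deciding whether $x\succ_H y$ is NP-hard for acyclic nets [6]. The learners of Propositions 1 and 3 never need to do so.

They share two tools. A *context* for $X$ is an assignment $z$ to the other variables. Let $f_X(z)\in\{0,1,\bot\}$ be the preferred value of $X$ in that context, with $\bot$ meaning that no rule applies. By Lemma 1(a), two swap queries determine $f_X(z)$. If $f_X(z)\ne f_X(z')$, then binary search between $z$ and $z'$ finds a parent of $X$ on which they differ, using $O(\log n)$ swap queries [15].

A set of contexts is *$\kappa$-universal* if its projection on any $\kappa$ coordinates contains all $2^\kappa$ assignments. For $1\le\kappa\le n-1$, Naor, Schulman and Srinivasan [18] construct such a set $U_\kappa$ of size $2^{\kappa+O(\log^2(\kappa+1))}\log n$, deterministically and in time $\mathrm{poly}(n,2^\kappa)$.

## 4 Active learning with swap queries

### 4.1 An algorithm for all acyclic CP-nets

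We first recall a standard procedure for learning a function of few variables [10]. The procedure $\mathrm{Table}(X,\kappa)$ evaluates $f_X$ on $U_\kappa$ and sets $Q=\emptyset$. While two members of $U_\kappa$ agree on $Q$ but have different values, it finds a new parent by binary search and adds it to $Q$. It then returns the table with parent set $Q$ read off from $U_\kappa$.

Always $Q\subseteq\mathrm{Pa}(X)$. If $\kappa\ge|\mathrm{Pa}(X)|$, every context agrees on $\mathrm{Pa}(X)$ with a member of $U_\kappa$, so the returned table is exact.

The learner keeps a set $S$, initially empty, and an integer $\kappa$, initially 1. It builds its hypothesis by calling $\mathrm{Table}(\cdot,\kappa)$ on the members of $S$ and, recursively, on all parents found. Results of earlier calls are reused. On a positive counterexample $(x,y)$ with $\mathrm{Diff}(x,y)\not\subseteq S$, it adds $\mathrm{Diff}(x,y)$ to $S$. On any other counterexample, it increments $\kappa$.

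**Proposition 1.** *Knowing only $n$, this learner identifies every acyclic binary CP-net in time $\mathrm{poly}(n,s)$. It receives at most $t+\max(k-1,0)\le s$ counterexamples, and its number of swap queries is at most*
$$s\cdot 2^{k+O(\log^2(k+2))}\log n\;\le\; s^{2+o(1)}\log n .$$

*Proof.* Every hypothesis graph is a subgraph of the target graph, and so is acyclic. In a positive example, each variable of $\mathrm{Diff}(x,y)$ has a nonempty table. Hence $S$ grows at most $t$ times.

Once $\kappa\ge k$, the hypothesis is $N[S]$. It then has no negative counterexample, and by Lemma 1(b) it has no positive counterexample with $\mathrm{Diff}(x,y)\subseteq S$. So $\kappa$ never exceeds $\max(k,1)$. This bounds the number of counterexamples. For a nonempty target, $s\ge t-1+2^k\ge t+k$.

Every variable examined has a nonempty table or is a parent. There are at most $t+\sum_X|\mathrm{Pa}(X)|\le s$ such variables. Each is examined at most once for each $\kappa$, at a cost of $2|U_\kappa|+O(k\log n)$ queries. Since $2^k\le s$, the query and time bounds follow. ∎

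For trees this gives $t$ counterexamples and $O(t\log n)$ queries, which recovers [8, Proposition 16].

**Corollary 1.** *Acyclic binary CP-nets are PAC learnable over arbitrary examples in polynomial time, with $O((s+\ln\frac1\delta)/\epsilon)$ examples and $s^{2+o(1)}\log n$ swap queries.*

*Proof.* Let $S$ be the union of the sets $\mathrm{Diff}(x,y)$ over the positive examples. Compute $N[S]$ using $\kappa=\min(n-1,\lfloor\log_2s\rfloor+1)$. By Lemma 1(b), this net is consistent with the sample. For a fixed target there are at most $2^t\le2^s$ possible outputs, so the Occam bound applies. ∎

### 4.2 The quadratic cost is necessary

With swap counterexamples, $O(s\log n)$ queries suffice. An arbitrary counterexample is less useful, because it can conceal which table lacks a rule.

**Proposition 2.** *For infinitely many $s$, every deterministic learner using equivalence and swap queries needs $\Omega(s^2)$ queries on some acyclic net with table size at most $s$ and at most $s$ variables.*

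*Proof.* Let $J=2^h$. Take variables $G$, $P_1,\dots,P_h$, $Y_1,\dots,Y_J$ and $O_1,\dots,O_J$, and let $O_0$ be the constant 0. Define $N_0$ as follows.

- $G$ and the $P_i$ prefer 1 unconditionally.
- If $G=1$, every $Y_i$ and every $O_i$ prefers 0.
- If $G=0$ and $Y_i\vee O_{i-1}=1$, then $O_i$ prefers 1.

For $j\le J$ and $u\in\{0,1\}^h$, the net $N_{j,u}$ also lets $Y_j$ rise when $G=0$ and $P=u$. There are $J^2$ such nets. Each has table size at most $(h+1)+2(J-1)+2J+8J\le13J$.

Let $y$ be the zero outcome, and let $x$ have ones exactly on $G$, the $P_i$ and $O_J$. In $N_{j,u}$, we can set $P=u$, raise $Y_j,O_j,\dots,O_J$, raise $G$ and the remaining $P_i$, and lower $Y_j,O_j,\dots,O_{J-1}$. So $x\succ y$ in every $N_{j,u}$. In $N_0$, no $Y_i$ or $O_i$ can rise starting from $y$.

The adversary answers swap queries according to $N_0$. If a hypothesis allows a flip that $N_0$ does not, the adversary returns that flip as a negative counterexample. Otherwise it returns $(x,y)$ as a positive one. Each answer excludes at most one of the nets $N_{j,u}$. After $J^2-1$ queries, some target is thus consistent with all answers, and no hypothesis has been accepted. Take $s=13J$. ∎

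## 5 Active learning with unrestricted queries

Swap queries cannot give a bound polynomial in $n$ and $r$. To see this, take $h$ roots that prefer 1, and one more variable that may rise under a single unknown assignment to the roots. Here $n=r=\ell=h+1$. The same adversary, using the pair (all ones, all zeros), forces $2^h$ queries. We therefore now allow membership queries on arbitrary pairs.

### 5.1 Learning in time polynomial in the number of rules

Suppose first that a bound $\rho\ge\max(r,1)$ is known. The learner starts from the empty net and maintains the invariant that every flip of its hypothesis is a flip of $N$. All counterexamples are then positive. Each is handled in two stages.

*Finding a missing flip.* Given $x\succ_N y$, some Hamming neighbor $y'$ of $y$ satisfies $y'\succ_N y$ and either $y'=x$ or $x\succ_N y'$. The learner finds one with at most $2n$ queries, choosing $y'=x$ when possible, and continues from $y'$. It reaches $x$ within $\ell$ steps. At least one flip on this walk is not allowed by the hypothesis. Say that it sets $X$ to $b$ in context $z$.

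*Generalizing the flip safely.* Put $\kappa=\min(n-1,\lfloor\log_2\rho\rfloor+1)$ and $Q=\emptyset$. For every $u\in U_\kappa$, evaluate $f_X$ on the context that equals $z$ on $Q$ and $u$ elsewhere. If some value differs from $b$, binary search between that context and $z$ gives a parent outside $Q$. Add it to $Q$ and repeat. When all values equal $b$, store the statement "$X$ prefers $b$ whenever the context agrees with $z$ on $Q$".

In the hypothesis, the parent set of $X$ is the union of the sets $Q$ stored for $X$. Each assignment to this set that satisfies a stored condition receives the corresponding rule.

**Proposition 3.** *Acyclic binary CP-nets are exactly learnable with membership queries and $O(r)$ arbitrary counterexamples in time $\mathrm{poly}(n,r,\ell)$, without knowledge of $r$ or $\ell$. They are also PAC learnable with membership queries over arbitrary examples in time $\mathrm{poly}(n,r,\ell,\frac1\epsilon,\log\frac1\delta)$.*

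*Proof.* We first show that every stored statement is true. If $|\mathrm{Pa}(X)\setminus Q|\le\kappa$, the last round of evaluations covers all assignments to the remaining parents, and the statement follows. Otherwise $\kappa<n-1$, and that round exhibits at least $2^\kappa>\rho$ distinct parent assignments that have rules. This is impossible. So the invariant holds.

Hypothesis parents are target parents. Each hypothesis rule therefore extends to a target rule, and distinct rules have distinct extensions. Thus the hypothesis is acyclic and has at most $r$ rules.

Since $Q\subseteq\mathrm{Pa}(X)$, a new statement covers all flips of the target rule responsible for the missing flip. That rule was not fully covered before. Hence there are at most $r$ counterexamples, and each is processed in time $\mathrm{poly}(n,\rho,\ell)$.

If no bound is known, try $\rho=1,2,4,\dots$. Abandon a trial on a negative counterexample, on the $(\rho+1)$st counterexample, or when the stored statements would produce conflicting rules or more than $\rho$ rules. None of these events occurs when $\rho\ge r$, so the total number of counterexamples is $O(r)$.

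For PAC learning, walk through every positive example and generalize each missing flip encountered. The result is consistent with the sample and has at most $r$ rules. There are $2^{O(nr)}$ such nets, so the Occam bound applies. ∎

Between two flips of a variable, one of its parents must flip. By induction, a variable flips at most as many times as there are directed paths ending at it, counting the trivial path [6]. Thus $\ell\le n^2$ in a *singly connected* net, where at most one directed path joins any two variables. Likewise, $\ell$ is polynomial in $n$ when the depth is bounded.

**Corollary 2.** *Singly connected nets and nets of bounded depth, of any indegree, are learnable from arbitrary examples and membership queries in time polynomial in $n$ and $r$.*

### 5.2 Polynomially many queries always suffice

If computation is free, the dependence on $\ell$ disappears. The proof uses the halving technique associated with the certificates of Hellerstein et al. [14].

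**Proposition 4.** *Given $r$, acyclic binary CP-nets with at most $r$ rules are exactly learnable from arbitrary counterexamples with $\mathrm{poly}(n,r)$ equivalence and membership queries.*

*Proof.* When all counterexamples are swaps, the learner of Section 5.1 succeeds within some number $q=\mathrm{poly}(n,r)$ of queries. Put $\eta=1/(q+2n+1)$. Let $\mathcal V$ be the set of possible targets consistent with the answers so far. Initially $|\mathcal V|\le2^{O(nr)}$, so it suffices to succeed or remove an $\eta$ fraction of $\mathcal V$ with each query.

If some pair receives each label from at least an $\eta$ fraction of $\mathcal V$, query it. Otherwise, let $M$ be the majority relation. By the union bound, any $1/\eta$ pairs are labeled as in $M$ by some member of $\mathcal V$.

Applying this to at most three pairs shows that $M$ is irreflexive and transitive. Applying it to $2n+1$ pairs shows that, whenever $x\,M\,y$, some neighbor $y'$ of $y$ satisfies $y'\,M\,y$ and either $y'=x$ or $x\,M\,y'$. So $M$ is the transitive closure of its swaps.

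Now simulate the learner of Section 5.1. Answer membership queries by $M$, and answer equivalence queries by a swap on which the hypothesis disagrees with $M$, as long as one exists. Any $q$ such answers agree with a genuine target. Within $q$ queries, the simulation must therefore reach an acyclic $H$ that agrees with $M$ on all swaps. Then ${\succ_H}=M$. Submitting $H$ either succeeds or removes most of $\mathcal V$. ∎

## 6 Limits of active learning

We now show that the running time in Proposition 3 must involve a power of $\ell$.

A *unique signature scheme* with security parameter $\lambda$ signs messages in $\{0,1\}^\lambda$ and has a deterministic polynomial-time verifier. For each generated key pair and each message, exactly one string is accepted, and the signing algorithm produces it. Given the public key and a signing oracle, no probabilistic polynomial-time algorithm can sign a new message with non-negligible probability. Such schemes have been built from RSA and Diffie–Hellman type assumptions [16,17]. They imply one-way functions, and hence a pseudorandom function family $F_K:\{0,1\}^\lambda\to\{0,1\}$ [12,13].

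Angluin and Kharitonov [3] introduced signatures as a way to make membership queries useless. Their method does not apply directly here. A query to a CP-net specifies the initial and final values of *all* variables, including the internal state of any verifier. A learner can therefore start from a state in which verification has already succeeded. It can also extract signatures, by walking as in Section 5.1.

We let the learner extract signatures, but only slowly. They are placed on a binary tree, and obtaining the signature of a node requires showing those of both its children. A similar depth-first labeling occurs in proofs of sequential work [9]; see also [4] on the hardness of local search. Our task is to enforce this discipline in an acyclic net, for all pairs of outcomes.

### 6.1 A clock

Exponentially long sequences are familiar from planning with acyclic causal graphs [7]. We need a version with precise timing. Take variables $T_1,G_1,\dots,T_D,G_D$, and let $G_0$ be the constant 1. The preferred value of $T_i$ is the value of $G_{i-1}$. The preferred value of $G_i$ is 1 if $T_i=G_{i-1}$, and 0 otherwise.

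For $0\le\tau<2^D$, let $[\tau]$ be the state in which all $G_i=1$ and $T_1\cdots T_D$ is the binary expansion of $\tau$.

**Lemma 2.** *$[\tau']\succ[\tau]$ if and only if $\tau'>\tau$.*

*Proof.* In a sequence from $[\tau]$ to $[\tau']$, the topologically first variable that flips does so once. It is therefore some $T_i$. It rises, because $G_{i-1}$ stays at 1. Hence $\tau'>\tau$.

Conversely, suppose $T_i=0$ and $T_{i+1}=\dots=T_D=1$ in $[\tau]$. Lower $G_i,\dots,G_D$ in this order. Raise $T_i$ and lower $T_{i+1},\dots,T_D$. Then raise $G_D,\dots,G_i$ in this order. All these flips are allowed, and they lead to $[\tau+1]$. ∎

We call the other variables *data*. Every rule for a data variable will require all $G_i=1$, so data flips happen at definite *times* $\tau$. By Lemma 2, the times that the clock can visit between two given clock states form an interval. It visits them in increasing order, and one trajectory visits them all.

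### 6.2 The network

Fix $2\le d<\lambda$, a public key, and a key $K$. The *nodes* are the binary strings of length at most $d$. The root is the empty string $\varnothing$, and the children of $v$ are $v0$ and $v1$.

**Schedule.** Let $D=7(d+1)$. Read a time as $d+1$ digits $(p,e,b)$, where $p$ and $b$ are bits and $e$ has five bits. For a node $v=v_1\cdots v_h$ and any bits $p_1,\dots,p_h$, the times beginning with
$$(p_1,0,v_1),\ \dots,\ (p_h,0,v_h)$$
form a *run* of $v$. For $e\ge1$, the $e$th *own step* of this run is the time whose next digit is $(0,e,0)$ and whose later digits are zero. We use 11 own steps for the root and 16 for other nodes. Times that are not such steps allow no data flip, and we ignore them.

A run of a leaf consists of its own steps. A run of any other node $v$ consists, in order, of
$$\text{a run of }v0,\quad\text{a run of }v1,\quad\text{its own steps},\quad\text{a run of }v0,\quad\text{a run of }v1.$$

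**Stations.** For $v\ne\varnothing$, the *witness* $\omega_v\in\{0,1\}^m$ lists the $\lambda$-bit message $v10\cdots0$, its signature, and the values of all gates of a fan-in-two verification circuit on this input. Here $m=\mathrm{poly}(\lambda)$. Witnesses are distinct, nonzero, and recognizable in polynomial time.

For each depth $1\le h\le d$ and each bit $b$, there is a *station*. It has an $m$-bit *register*, a two-bit *lock* $(L,L')$, and *check bits* $C_j$. A node uses the station given by its length and its last bit.

A node $v$ is *ready* in an outcome if, for each child $w$ of $v$, the register of $w$ holds $\omega_w$ and the lock of $w$ is $11$. Leaves are always ready. Since signatures are unique, readiness during a run of $v$ is expressed by $\mathrm{poly}(\lambda)$ clauses of width at most three. These check the messages, the gates, the outputs and the locks. They involve the children's registers and locks and the clock bits holding $v$, and they depend only on $|v|$. The station of $v$ has one check bit per clause. For leaves we use a single true clause.

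**Tests.** A *test toward* $c\in\{0,1\}$ has seven steps.

1. Any check bit may rise.
2. Any check bit may fall.
3. $L$ may flip to $c$ if all check bits are 0.
4. Each $C_j$ may rise if clause $j$ holds.
5. $L'$ may flip to $c$ if all check bits are 1.
6. Any check bit may rise.
7. Any check bit may fall.

The own steps of $v\ne\varnothing$ act on its station. They are an *opening test* toward 0, two *write steps*, and a *closing test* toward 1. Provided the lock is $00$, any register bit may rise at the first write step and may fall at the second.

**The root.** The root has $\lambda$ input bits $A$ with empty tables, work bits $W$, its own check bits, and two bits $(Z,Z')$ in the role of a lock. Its clauses say that $W$ lists the gate values of a circuit for $F_K$ on input $A$, and that the output is 1.

In the first two own steps of the root, the bits of $W$ may rise and then fall. The next seven steps are a test toward 1 for these clauses. In the last two, the bits of $W$ may again rise and then fall. *Every rule for these eleven steps also requires that the root be ready.* This condition is one fixed assignment to the registers and locks of depth one.

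**Size.** Call the resulting net $N$. It is acyclic, with the following topological order. First comes the clock. Then come the stations by decreasing depth, each in the order check bits, lock, register. Last come $A$, $W$, the root's check bits, $Z$ and $Z'$.

For a station of depth $h$, the condition "this is own step $e$ of a node using this station" fixes all clock bits except $p_1,\dots,p_h,v_1,\dots,v_{h-1}$. Those bits need not be parents, unless they occur in the clause of a check bit. A check bit therefore needs at most eight rules for each of ten steps. Every other variable needs at most four rules. So each table has at most 80 rules, and $n,r\le\mathrm{poly}(\lambda)$ uniformly in $d$.

An improving sequence passes through at most $4^D$ clock states. In each of them, every data variable flips at most once. Hence
$$\ell\le n\,4^D=n\,2^{14(d+1)}.\tag{1}$$

**Lemma 3.**

*(a) A complete test can take the check bits from any values to any values, while flipping any chosen lock bits toward $c$. The only restriction is that both lock bits can flip if and only if all clauses hold.*

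*(b) A complete run of $v\ne\varnothing$ can take the station of $v$ and all deeper stations from any values to any values. It changes no other data.*

*Proof.* (a) If both lock bits flip, all check bits rise at step 4, so all clauses hold. Conversely, steps 1 and 2 can produce any check bits. Choose all zeros if $L$ is to flip, and all ones if only $L'$ is to flip. If both are to flip, raise all check bits at step 4. Steps 6 and 7 produce the required final values.

(b) Use induction from the leaves. The first two subruns can make $v$ ready, since the run of $v1$ leaves the station of $v0$ alone. By (a), the opening test can set the lock to $00$. The write steps then set the register, and the closing test sets the lock and the check bits. The last two subruns set all deeper stations. ∎

For $\alpha\in\{0,1\}^\lambda$, let $y_\alpha$ have clock $[0]$, input $A=\alpha$, and all other data 0. Let $x_\alpha$ have clock $[2^D-1]$, input $A=\alpha$, $Z=Z'=1$, and all other data 0. By Lemma 3(b), the root can be made ready before its own steps, and all stations can be cleared afterwards. Lemma 3(a) then gives
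$$x_\alpha\succ_N y_\alpha\iff F_K(\alpha)=1.\tag{2}$$

### 6.3 Answering membership queries

A pair $(x,y)$ *shows* a node $w$ if some register holds $\omega_w$ in $x$ or in $y$.

**Lemma 4.** *Suppose $(x,y)$ shows no node of depth one. Given the public key, one can decide whether $x\succ_N y$ in time $2^{O(d)}\mathrm{poly}(\lambda)$, using at most one value of $F_K$ and the signatures of at most two nodes. Each of these nodes is a leaf or has both children shown by $(x,y)$.*

*Proof.* Answer no if $x=y$, if they differ on $A$, or if the clock state of $x$ is neither equal to nor reachable from that of $y$. Otherwise, let $I$ be the interval of steps that the clock can visit on the way. All this is computed by searching the $4^D$ clock states.

It remains to decide whether some *execution* of the steps of $I$, performing any allowed flips at each step, takes the data of $y$ to the data of $x$. This is trivial if $I$ is empty. Otherwise, let $\tau_0$ and $\tau_1$ be its first and last steps.

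*Signatures requested.* If $\tau_0$ is the second write step of a node $w$ that is ready in $y$, request the signature of $w$. If $\tau_1$ is the first write step of a node $w$ that is ready in $x$, do the same. These requests are of the permitted kind. Call $\omega_w$ *known* if $w$ is shown or its signature has just been requested.

*Segments.* Call a run *cut* if some but not all of its steps lie in $I$, counting the steps of its subruns. Regard the root's run as cut in any case. Every other cut run contains $\tau_0$ or $\tau_1$, so there are at most two at each depth. Thus $I$ splits into $O(d)$ consecutive *segments* of the following kinds:

- a complete run that is an immediate subrun of a cut run;
- the part in $I$ of a test, or of the pair of write steps, of a cut run other than the root's;
- the part in $I$ of the root's own steps.

Lemma 3 describes exactly the possible effects of complete runs and complete tests.

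*The root's variables.* If only some of the root's own steps lie in $I$, their segment is first or last. The registers of depth one then have their values from $y$ or from $x$ during that segment. By hypothesis the root is not ready, and nothing moves.

No station reads the root's variables. So if $x$ and $y$ agree on them, we may ignore them. If not, the requirements are exactly these: all eleven steps lie in $I$; the root is ready during them; neither $Z$ nor $Z'$ has to fall; and $F_K(A)=1$ if both have to rise. Only readiness depends on the rest of the execution.

*Check bits.* At most two tests lie partly in $I$, and each is a first or last segment. The truth values of their clauses can therefore be read from $y$ or $x$. Enumerate the at most 16 choices of which lock bits flip in these segments.

Given such a choice, each check bit must go from its value in $y$ to its value in $x$, taking prescribed values at up to four steps. Its allowed moves in the partial tests are known. It is reset freely by every complete test or run that affects it. This is a separate two-state reachability problem for each check bit. By Lemma 3, the possible effects of the other segments on locks and registers do not depend on check bits. We can thus discard the infeasible choices and, for each remaining choice, forget the check bits.

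*Registers.* Fix an execution. An *operation* on a register is a segment that is either a complete run affecting it, or a write segment of its station executed with lock $00$. Every operation is *free*, meaning that it can turn any content into any other, with two possible exceptions. A second write step alone, at $\tau_0$, can only lower bits. A first write step alone, at $\tau_1$, can only raise them.

Before its first operation a register has its content in $y$. After its last operation it has its content in $x$. Consider a content held between two consecutive operations. Call it *used* if, while it is held, it contributes to the readiness of a node $v$ in a segment that is a complete test of $v$ or, for $v=\varnothing$, the root's segment. A used content is $\omega_w$ for a child $w$ of a node with a cut run.

An unused content can be replaced by $0^m$. The preceding operation is free or lowers bits, and the following one is free or raises bits, so both remain possible. No readiness is lost where it is needed. Partial tests are unaffected, since they are first or last segments.

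We claim that *if a used content $\omega_w$ is not known, then the operations before and after it are both free.*

Suppose that the preceding operation is the lone write step $\tau_0$. The segment using $\omega_w$ belongs to a cut run of the parent $v$. Within that run it is preceded by a run of $w$, and no step between this run of $w$ and the segment affects the station of $w$. This run of $w$ cannot lie entirely before $I$, because $\tau_0$ affects that station. It cannot lie entirely in $I$ either, because it would then be a later operation. So $\tau_0$ is its own second write step.

The lock of $w$ is $00$ at $\tau_0$ and $11$ when $\omega_w$ is used. Both lock bits therefore flip in the closing test that immediately follows $\tau_0$. By Lemma 3(a), $w$ is ready during that test. Its children's stations have not changed since the start of $I$, so $w$ is ready in $y$. Hence its signature was requested, a contradiction.

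Suppose instead that the following operation is the lone write step $\tau_1$. The segment using $\omega_w$ is followed, within the same run of $v$, by a run of $w$. By the same reasoning, $\tau_1$ is the first write step of that run. The lock goes from $11$ to $00$ in the opening test immediately before $\tau_1$. So $w$ is ready during that test, and hence in $x$. Again its signature was requested. This proves the claim.

*The search.* We may now restrict each register to five contents between segments: its contents in $y$ and $x$, the string $0^m$, and the witnesses of the at most two nodes that use this station and whose parents have cut runs. Represent a witness that is not known by a formal symbol, which only free operations may create or overwrite. Readiness can still be evaluated, by verification for explicit strings and by name for symbols.

Including the locks, there are at most $20^{2d}$ states between segments. Whether a segment permits a given transition can be checked in polynomial time. Every path through these states gives a real execution when the symbols are replaced by the witnesses they name. Conversely, we have shown that every execution can be turned into such a path. A graph search finishes the proof. ∎

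### 6.4 The hardness result

**Proposition 5.** *Suppose that a unique signature scheme exists. Then no randomized algorithm with unrestricted membership queries and running time $\mathrm{poly}(n,r)\,\ell^{1/15}$ can do either of the following for all acyclic binary CP-nets:*

*(a) learn exactly from arbitrary counterexamples, with success probability at least $9/10$;*

*(b) PAC learn over arbitrary examples with $\epsilon=\delta=1/10$, even if it may output any Boolean circuit.*

*This holds even when every table of the target has at most 80 rules.*

*Proof.* Run the supposed learner on $N$, with randomly generated keys. By (1), its running time is at most $B=\mathrm{poly}(\lambda)\,2^{14d/15}$. Choose $d=O(\log\lambda)$ so large that $2B<2^{d-1}$. Both $B$ and the time in Lemma 4 are then polynomial in $\lambda$.

We simulate membership queries while recording the set $\mathcal S$ of nodes whose signatures have been requested. If a query shows a node outside $\mathcal S$, we stop, since it contains a *forgery*. Otherwise we answer by Lemma 4.

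We must check the hypothesis of that lemma. Each node added to $\mathcal S$ is a leaf or has both children already in $\mathcal S$. So $\mathcal S$ contains all descendants of its members. A node of depth one has $2^{d-1}$ leaves below it, whereas $|\mathcal S|\le2B<2^{d-1}$. Thus $\mathcal S$ contains no node of depth one, and a query that shows such a node stops the simulation.

The simulation is therefore exact until a forgery occurs. It can be run in polynomial time from the public key and a signing oracle, with $K$ chosen by the simulator. The same is true of the equivalence queries and examples described below. So forgeries have negligible probability.

(a) For this part, replace $F_K$ by the constant 1. Consider an equivalence query $H$. If $H$ has no rule for $Z$, return any $(x_\alpha,y_\alpha)$, which is a positive counterexample by (2). Otherwise, choose a flip of $Z$ allowed by $H$ and treat it as a membership query. Unless it yields a forgery, the root is not ready in it. By Lemma 1(a) it is then a negative counterexample, and we return it. Against this teacher the learner succeeds only if a forgery occurs, a contradiction.

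(b) Draw examples $(x_\alpha,y_\alpha)$ with $\alpha$ uniform. By (2), their labels are $F_K(\alpha)$. Given an oracle $F$, a distinguisher generates its own signature keys and simulates the learner for at most $B$ steps, using $F$ in place of $F_K$. If it obtains a circuit, it draws a fresh $\alpha$ and accepts when the circuit predicts $F(\alpha)$ on $(x_\alpha,y_\alpha)$.

For $F=F_K$, it accepts with probability at least $0.81-o(1)$. For a uniformly random $F$, it accepts with probability at most $\frac12+B2^{-\lambda}$. This contradicts pseudorandomness. ∎

## 7 Conclusion and open problems

Neither tree structure nor swap examples are needed to learn acyclic CP-nets attribute-efficiently in their table size. The price of arbitrary examples is a quadratic, rather than linear, number of swap queries. When size counts only the rules present, wider queries become necessary. The running time is then governed by the length of improving sequences: time polynomial in $\ell$ suffices, and some power of $\ell$ is needed if unique signatures exist.

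Several questions remain. We do not know the best exponent of $\ell$, or whether one-way functions suffice for Proposition 5. Part (b) of that proposition concerns hypotheses that can be evaluated efficiently. It leaves open a PAC learner that outputs a CP-net whose dominance relation is intractable. Finally, the factor $s^{o(1)}\log n$ between Propositions 1 and 2 remains to be settled.

## References

1. E. Alanazi, M. Mouhoub, and S. Zilles. The complexity of exact learning of acyclic conditional preference networks from swap examples. *Artificial Intelligence*, 278, 2020.
2. D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.
3. D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355, 1995.
4. N. Bitansky and I. Gerichter. On the cryptographic hardness of local search. In *Proc. ITCS*, pages 6:1–6:29, 2020.
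5. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.
6. C. Boutilier, R. Brafman, C. Domshlak, H. Hoos, and D. Poole. CP-nets: a tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of Artificial Intelligence Research*, 21:135–191, 2004.
7. R. Brafman and C. Domshlak. Structure and complexity in planning with unary operators. *Journal of Artificial Intelligence Research*, 18:315–349, 2003.
8. Y. Chevaleyre, F. Koriche, J. Lang, J. Mengin, and B. Zanuttini. Learning ordinal preferences on multiattribute domains: the case of CP-nets. In *Preference Learning*. Springer, 2010.
9. B. Cohen and K. Pietrzak. Simple proofs of sequential work. In *Proc. EUROCRYPT*, 2018.
10. P. Damaschke. Adaptive versus nonadaptive attribute-efficient learning. *Machine Learning*, 41(2):197–215, 2000.
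11. Y. Dimopoulos, L. Michael, and F. Athienitou. Ceteris paribus preference elicitation with predictive guarantees. In *Proc. IJCAI*, 2009.
12. O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33(4):792–807, 1986.
13. J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4):1364–1396, 1999.
14. L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862, 1996.
15. F. Koriche and B. Zanuttini. Learning conditional preference networks. *Artificial Intelligence*, 174(11):685–703, 2010.
16. A. Lysyanskaya. Unique signatures and verifiable random functions from the DH-DDH separation. In *Proc. CRYPTO*, pages 597–612, 2002.
17. S. Micali, M. Rabin, and S. Vadhan. Verifiable random functions. In *Proc. FOCS*, pages 120–130, 1999.
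18. M. Naor, L. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *Proc. FOCS*, pages 182–191, 1995.
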